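# The Critical Signal-to-Noise Ratio for Tracking the Instantaneous Frequency of a Fading Matérn Chirp

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the instantaneous frequency in the Gaussian process chirp model of Zhao, Särkkä, Sjölund and Schön can be tracked by any method. We use the stationary complex-baseband form of the model, observed continuously in white noise, with a Matérn frequency prior of half-integer smoothness $\nu$. The length scale of the prior grows while its local roughness stays fixed. We prove that there is a single critical peak spectral signal-to-noise ratio. Above it, the mean squared error of the optimal filter stays bounded. Below it, the optimal smoother removes a vanishing fraction of the prior variance, even from an infinite record. The critical ratio is zero for $\nu=1/2$ and positive for $\nu\ge3/2$. In the latter case we find it up to constant factors, show that it never exceeds $(2\nu+1)^2/8$, and prove that it converges to this value in the slow-fading limit. For the Matérn $3/2$ prior the limit is $2$, or about 3 dB.

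**Index Terms:** chirp signal, instantaneous frequency, threshold effect, Gaussian process, non-linear filtering, smoothing, phase transition.

## I. Introduction

A chirp with a fluctuating amplitude and a wandering frequency can be modelled by a randomly forced oscillator,

$$
\begin{aligned}
dX&=(-\lambda+2\pi i f(t))\,X\,dt+b\,(dW_1+i\,dW_2),\\
dY&=X\,dt+\sqrt{\Xi}\,(dB_1+i\,dB_2).
\end{aligned}\tag{1}
$$

Here $f$ is the instantaneous frequency (IF) relative to a carrier, $\lambda>0$ is the damping, $b>0$ is the volatility, and $\Xi$ is the noise intensity. Zhao, Särkkä, Sjölund and Schön [1] proposed this oscillator, with a Matérn process driving $f$, as a prior for IF estimation. They observe samples of one real component and pass the Matérn process through a positive bijection. In the baseband form (1), both components are observed continuously and $f$ itself is Matérn.

In [1], the IF errors of Gaussian filters stay noticeably above the posterior Cramér–Rao lower bound (CRLB). The upper bound given there assumes bounded filter covariances, and its time-uniform version needs a further contraction hypothesis. This leaves open a basic question about the model. How much noise can the best estimator tolerate before it loses the frequency? We answer it in terms of

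$$s=\frac{b^2}{\lambda^2\,\Xi},$$

the height of the oscillator's spectral peak relative to the noise floor. We call $s$ the signal-to-noise ratio (SNR).

### A. Contributions

We consider half-integer Matérn priors with fixed local roughness and a growing length scale, so that the IF ranges over an ever wider band.

- We prove that there is one critical SNR $s_c$. Above it, the steady-state filtering error is bounded independently of the bandwidth. Below it, no smoother is asymptotically better than the prior mean. There is no intermediate range of SNRs.
- We show that the threshold is created by smoothness: $s_c=0$ for $\nu=1/2$, whereas $s_c>0$ for $\nu\ge3/2$.
- For $\nu\ge3/2$ we determine $s_c$ up to constant factors, and we prove that its supremum over the roughness is exactly $(2\nu+1)^2/8$.

Thus, for the Matérn $3/2$ prior of [1], the condition $b^2>2\lambda^2\Xi$ gives a bandwidth-independent error however fast the IF moves. The factor $2$ cannot be lowered.

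### B. Related work

State-space frequency demodulation is classical [2], [3], as is the threshold effect for a constant tone [4]. Hidden Markov trackers are used for weak wandering lines [5], [6]. We know of no earlier proof of a sharp threshold for the optimal estimator in (1).

Thresholds for a path hidden in a noisy graph or image are studied in [7], [8]. Kim and Lamacraft [9] formulate the tracking of a random walk as a planted directed polymer, and argue that there is no transition in one dimension. McCulloch and Nahum [10] use renormalisation and simulations to describe a Bayes-optimal transition in three dimensions. Our IF is one-dimensional, and its smoothness plays the role of extra dimensions.

The closest rigorous results concern lattice polymers with independent site weights. Junk and Lacoin [11] prove that the transition of the partition function is sharp. We borrow their idea of amplifying a rare favourable event into a reliable test. Viveros [12] identifies the critical tail exponent $1+2/d$ for heavy-tailed weights, which is the lattice counterpart of our constant. These theorems do not apply to (1), where all candidate paths share one noise channel and the amplitude has memory.

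We also use conditioning along the planted path, following Birkner [13], and fractional moments, as in pinning models [14]. Our proof of sharpness differs from that of [11]. It combines an entropy bound with low-degree likelihood ratios [15]. Other settings in which low-degree bounds imply indistinguishability after added noise appear in [16].

### C. Outline of the paper

Section II states the model, the theorems and the tools. Section III proves the upper and lower bounds, locates the threshold, and discusses the CRLB. Section IV concludes. Two oscillatory estimates are proved in the Appendix.

## II. The Chirp Model and Its Critical SNR

### A. Normalised model

Fix an integer $m\ge1$ and put

$$\nu=m-\tfrac12,\qquad D=\sum_{j=0}^{m-1}(\nu-j)=\frac{m^2}{2}=\frac{(2\nu+1)^2}{8}.$$

Measure time in units of $1/\lambda$, set $V=2\pi f/\lambda$, and rescale the amplitudes. The model becomes

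$$
\Big(\frac{d}{dt}+\theta\Big)^mV=\kappa\,\dot W_V,\qquad
dX=(-1+iV)X\,dt+\sqrt s\,dW_X,\qquad
dY=X\,dt+dB. \tag{2}
$$

The three Wiener processes are independent. $W_V$ is real, while $W_X$ and $B$ are complex with $\mathbb E|W_X(t)|^2=\mathbb E|B(t)|^2=|t|$. We take $(V,X)$ stationary on $\mathbb R$. The *record* on a set of times means the increments of $Y$ there.

We call $\ell=1/\theta\ge1$ the length scale. The prior variance $\sigma^2=\operatorname{Var}V(0)$ is a constant multiple of $\kappa^2\ell^{2\nu}$. For a given physical IF process, $\kappa$ is proportional to $\lambda^{-\nu-1}$, so large $\kappa$ means slow fading.

Let $e_{\rm f}(\ell)$ be the minimum mean squared error for $V(0)$ given the record on $(-\infty,0]$. Let $e_{\rm s}(\ell)$ be the same given the record on $\mathbb R$. Clearly $e_{\rm s}\le e_{\rm f}\le\sigma^2$.

### B. Main results

**Theorem 1.** *For every $m\ge1$ and $\kappa>0$ there is $s_c=s_c(m,\kappa)\in[0,D]$ such that, in model (2),*

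$$
s>s_c\ \Longrightarrow\ \sup_{\ell\ge1}e_{\rm f}(\ell)<\infty,
\qquad\quad
s<s_c\ \Longrightarrow\ \lim_{\ell\to\infty}\frac{e_{\rm s}(\ell)}{\sigma^2}=1 .
$$

**Theorem 2.** *If $m=1$, then $s_c=0$. If $m\ge2$, there are $c,C>0$, depending only on $m$, such that*

$$c\min\{1,\kappa^{1/(2\nu)}\}\le s_c\le\min\{D,\,C\kappa^{1/(2\nu)}\}, \tag{3}$$

*and*

$$\lim_{\kappa\to\infty}s_c=\frac{(2\nu+1)^2}{8}. \tag{4}$$

The constant has a simple interpretation. After a time $L$ without information, the IF and its derivatives are spread over about $L^D$ resolution cells. Among the $L^{D+1}$ time–state cells, the largest noise peak has energy about $(D+1)\log L$. The largest peak along the true path has energy about $(1+s)\log L$. The true path therefore reappears when $s>D$. Equation (4) says that in slow fading no other use of the data lowers the threshold.

### C. Tools

Constants $c,C>0$ may change from line to line and never depend on $\ell$. For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$, and $\|\cdot\|_{1/3}$ is the full Hölder norm of exponent $1/3$.

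*Amplitude.* We can write $X=ae^{i\phi}$, where $\phi'=V$ and $\phi$ vanishes at any chosen time. The process $a$ is a circular Ornstein–Uhlenbeck (OU) process, independent of $V$, with covariance $\frac s2e^{-|t-u|}$. On any interval its covariance operator $K$ has norm at most $s$. The squared Cameron–Martin norm of a function $\beta$ is at least $(\|\beta\|^2+\|\beta'\|^2)/s$.

A centred circular Gaussian vector $\zeta$ with covariance $\Sigma$ satisfies

$$\mathbb E\,e^{t\|\zeta\|^2}=\det(1-t\Sigma)^{-1}\le\exp\frac{t\operatorname{tr}\Sigma}{1-t\|\Sigma\|},\qquad 0\le t\|\Sigma\|<1. \tag{5}$$

*Frequency.* The state $S=(V,V',\dots,V^{(m-1)})$ is Markov. Let $\Phi_t$ be its transition matrix, and let $v_x(t)$ be the first coordinate of $\Phi_tx$. Then

$$V(t_0+t)=v_{S(t_0)}(t)+\rho(t),\qquad \rho(t)=\kappa\int_0^t\frac{(t-r)^{m-1}e^{-\theta(t-r)}}{(m-1)!}\,dW_V(t_0+r). \tag{6}$$

These dynamics also make sense for $\theta=0$. The process $L^{-\nu}V(Lt)$ obeys the same equation with $\theta L$ in place of $\theta$. We refer to this as *scaling*. By scaling, controllability, and monotonicity of the conditional covariance in $t$,

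$$\text{the density of }S(t_0+t)\text{ given }S(t_0)\text{ is at most }C\kappa^{-m}(t\wedge\ell)^{-D}. \tag{7}$$

*Likelihood.* Let $Q$ be the law of pure noise. For a signal $X$ of finite mean energy, independent of $B$, the record on an interval has density

$$\Lambda=\mathbb E_X\exp\big(2\operatorname{Re}\langle X,dY\rangle-\|X\|^2\big)$$

with respect to $Q$. Kailath's formula [17] gives $\log\Lambda=\|\hat X\|^2+2\operatorname{Re}\langle\hat X,d\hat B\rangle$. Here $\hat X$ is the causal conditional mean and $\hat B$ is the innovation Wiener process. Hence

$$\mathbb E\log\Lambda=\mathbb E\|\hat X\|^2. \tag{8}$$

If $X$ is $\sqrt s$ times a fixed process, the derivative of (8) in $s$ is $s^{-1}\mathbb E\|\mathbb E[X\mid Y]\|^2$ [18], [19].

Write $\Lambda_T$ for the density in model (2) on $[0,T]$. By stationarity and martingale convergence, the two identities give

$$F_\ell(s):=\lim_{T\to\infty}\frac{\mathbb E\log\Lambda_T}{T}=\int_0^s\Omega(u)\,du. \tag{9}$$

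Here $\Omega(u)=u^{-1}\mathbb E|\mathbb E[X(0)\mid Y]|^2$ is computed from the entire record at SNR $u$. It is non-decreasing, because a lower SNR can be simulated by adding noise. The model is a stationary function of white noises and is therefore ergodic. Kailath's formula then also gives $T^{-1}\log\Lambda_T\to F_\ell(s)$ in probability.

*Correlation of two chirps.* The next two lemmas are proved in the Appendix. Their constants do not depend on $\kappa$.

**Lemma 3.** *Fix $h>0$. Let $\theta\in[0,1]$ and $\psi'=v_x+\rho$ on $[0,h]$, with $\rho\in C^{m-1}$. Assume $|x|\ge C(1+\|\rho\|_{C^{m-1}})$ if $m\ge2$, and $|x|\ge C(1+\|\rho\|_\infty)^2$ if $m=1$. Then, for every subinterval $J$ and every function $g$,*

$$\Big|\int_Jge^{i\psi}\,dt\Big|\le C\|g\|_{1/3}\,|x|^{-1/(8m)}.$$

For $h\in(0,1]$, let $I_k=[(k-1)h,kh]$. With norms taken on $I_k$, define

$$\|g\|_{*,k}^2=\sup_\beta\big\{2\operatorname{Re}\langle\beta,g\rangle-\|\beta\|^2-\|\beta'\|^2\big\}\le\|g\|^2 .$$

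The kernel $e^{-2|t|}$ has spectrum $4/(4+\xi^2)$. Writing its quadratic form as a supremum, and maximising separately on each $I_k$, gives

$$\iint e^{-2|t-u|}g(t)\overline{g(u)}\,dt\,du\le4\sum_k\|g\|_{*,k}^2 . \tag{10}$$

**Lemma 4.** *Let $m\ge2$. Let $\psi'$ follow the dynamics of $V$ with $\sqrt2\kappa$ in place of $\kappa$, from any state at time $0$. Let $\mathcal F_j$ be its past at time $jh$. Put*

$$\varepsilon_\kappa=\max\{\kappa^{-1},\kappa^{-1/(\nu+1)}\},\qquad\omega(t)=\min\{1,\varepsilon_\kappa(t\wedge\ell)^{-\nu}\}.$$

*For $0\le j<k$ and deterministic $g$,*

$$\mathbb E\big[\|ge^{i\psi}\|_{*,k}^2\mid\mathcal F_j\big]\le C_{m,h}\,\|g\|_\infty^2\,\omega(k-j). \tag{11}$$

*If $\kappa\ge1$, then also*

$$\mathbb P\big(s\|ge^{i\psi}\|_{*,k}^2>1\mid\mathcal F_j\big)\le C_{m,h,s}\,(1+\|g\|_{1/3})^{8m^2}\big((k-j)\wedge\ell\big)^{-D}. \tag{12}$$

## III. Error Analysis

Call $s$ *trackable* if $\sup_{\ell\ge1}e_{\rm f}(\ell)<\infty$, and define $s_c$ as the infimum of the trackable SNRs. Since noise can be added, every $s>s_c$ is trackable.

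### A. Mean-square upper bound

We first show that a test which rarely detects the signal suffices for tracking, provided that its false alarms are much rarer still. Let $P^\theta$ be the law of the record on $[0,T]$ when $a$ is stationary and $S(0)$ is uniform on $[0,1)^m$.

**Proposition 5.** *Suppose that for every $\epsilon>0$ there are $T\ge1$, $p\in(0,\frac12]$, $q>0$ and an event $E$ for the record on $[0,T]$ such that*

$$P^0(E)>p,\qquad Q(E)<q,\qquad q\,\big(T+\log(1/p)\big)^D\le\epsilon\,p^{D+1}. \tag{13}$$

*Then $s$ is trackable.*

*Proof.* We construct a randomised causal estimator.

**Step 1: constants that do not depend on the test.** Divide time into blocks of a length $L\in[1,\ell]$, to be chosen in Step 2. Put

$$|x|_L=\max_{0\le j<m}|x_j|L^{j-\nu},\qquad\Gamma=\prod_{j=0}^{m-1}L^{\nu-j}\mathbb Z .$$

By scaling, $|\Phi_tx|_L\le C|x|_L$ for $0\le t\le L$. The variables

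$$\xi_k=\sup_{0\le t\le L}|S(kL+t)-\Phi_tS(kL)|_L$$

are independent and have Gaussian tails, uniformly in $L$ and $\ell$.

Call a path $y_0,\dots,y_{N-1}\in\Gamma$ *admissible* if $\sum_k|y_{k+1}-\Phi_Ly_k|_L\le C_0N$. The *true path* consists of the lattice points nearest to $S$ at the starts of $N$ consecutive blocks. For $C_0$ large, it is admissible with probability at least $1-e^{-N}$. The number of admissible paths from a given point is at most

$$e^{C_0N}\Big(\sup_x\sum_{y\in\Gamma}e^{-|y-x|_L}\Big)^N=:e^{C_1N}.$$

By (5), there is $r_0$ such that, with probability at least $1-e^{-N}$, at least half of the $N$ blocks start with $|X|\le r_0$. Choose $\eta>0$ with $2e^{C_1}\eta^{1/8}\le e^{-1}$. None of $C_0,C_1,r_0,\eta$ depends on $L$.

**Step 2: a reliable alarm for one block.** Take a test as in (13). Its first two inequalities are strict, so we may assume that $E$ depends on finitely many increments. We also have $P^\theta(E)>p$ for small $\theta$. Indeed, signals built from the same Wiener processes converge in $L^2[0,T]$ as $\theta\to0$, so their records converge in total variation.

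Let $n=\lceil3/p\rceil$, $d=\log n+C_2$ and $L=n(d+T)$. A block starting at $t_0$ contains $n$ slots $[\tau_i,\tau_i+T]$, each preceded by a gap of length $d$. Draw independent offsets $U_i$, uniform on $[0,1)^m$. A candidate $x\in U_i+\mathbb Z^m$ *fires* if the demodulated record

$$\exp\Big(-\mathrm i\int_0^tv_x\Big)\,dY(\tau_i+t),\qquad0\le t\le T,$$

belongs to $E$. There is an *alarm at* $y\in\Gamma$ if, in some slot, a candidate with $|x-\Phi_{\tau_i-t_0}y|_L\le r$ fires. An alarm involves at most $n(2r+1)^mL^D$ candidates.

Condition on the past at $t_0$. Suppose that $|X(t_0)|\le r_0$ and that $y$ is the lattice point nearest to $S(t_0)$. Let $x_i$ be the candidate with $S(\tau_i)-x_i\in[0,1)^m$. These differences are independent, uniform, and independent of the signal. If $r=r(m,\kappa)$ is large, the alarm at $y$ involves all the $x_i$ with probability at least $0.9$.

Replacing the restrictions of $a$ to the slots by independent stationary segments costs at most $Cn(1+r_0)e^{-d}$ in total variation. This is below $0.1$ for a suitable $C_2$. After the replacement, circular symmetry absorbs the phases $e^{\mathrm i\phi(\tau_i)}$. By (6), the records demodulated by the $x_i$ are then independent with law $P^\theta$. The alarm therefore has conditional probability at least

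$$1-0.1-0.1-(1-p)^n>\tfrac12 .$$

The constants $r$ and $C_2$ do not depend on the test. By (13), we can now fix the test so that

$$n(2r+1)^mL^Dq\le\eta. \tag{14}$$

From here on, constants may depend on the test. We may assume that $\ell$ is large, since $e_{\rm f}\le\sigma^2$ covers bounded $\ell$.

**Step 3: localisation from $N$ blocks.** Consider $N$ consecutive blocks starting at $t_0$, with $2NL\le\ell$. *Accept* $y\in\Gamma$ if some admissible path from $y$ has alarms in at least $N/8$ blocks. By Steps 1 and 2 and Azuma's inequality, the point nearest to $S(t_0)$ is accepted with probability at least $1-Ce^{-cN}$.

Call the signal *regular* if $\xi_k\le N$ in each block, and $\|a\|_{1/3}\le N$ and $\|\rho\|_{C^{m-1}}\le N$ in each slot. This has probability at least $1-Ce^{-cN}$. Condition on a regular signal and on the offsets, and suppose that $|y-S(t_0)|>N^{10m}$.

Scaling gives $\|\Phi_t^{\pm1}\|\le CN^m$ for $0\le t\le2NL$. Hence every candidate $x$ used at a time $\tau$ along an admissible path from $y$ satisfies

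$$|x-S(\tau)|\ge cN^{-m}|y-S(t_0)|-CN^{m+2}\ge c'N^{9m}$$

for large $N$. By Lemma 3, the signal shifts the finitely many increments that determine $E$ by at most $CN^{-1/8}$. For $N\ge N_0$, each such candidate thus fires with probability at most $q$. The noises in different blocks are independent. By (14), the point $y$ is accepted with probability at most

$$e^{C_1N}2^N\eta^{N/8}\le e^{-N}.$$

**Step 4: refinement towards the present.** Let $N$ run downwards through the powers of two from $N_1$ to $N_0$, where $N_1$ is the largest with $2N_1L\le\ell$. Stage $N$ uses the blocks in $[-2NL,-NL]$. Its centre is $0$ if $N=N_1$, and $\Phi_{2NL}\hat S_{2N}$ otherwise. Its output $\hat S_N$ is the first accepted point, in a fixed ordering, within distance $N^{12m}$ of the centre. If there is none, the output is the centre.

Say that stage $N$ *succeeds* if $|\hat S_N-S(-2NL)|\le N^{10m}$. The innovation of $S$ over a time $2NL$ is Gaussian with standard deviation at most $CN^\nu$. The same bound holds for $S$ itself when $N=N_1$. So, outside an event of probability $Ce^{-cN}$, the search ball contains the start of the true path whenever stage $2N$ succeeds or $N=N_1$.

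The ball is determined by earlier data and contains polynomially many lattice points. By Step 3, the probability that $N$ is the first stage to fail is at most $Ce^{-cN}$. Summing over the earlier stages, stage $N$ fails with probability at most $Ce^{-cN}$.

Let $z_N=\Phi_{2NL}\hat S_N$, and put $z_{2N_1}=0$. By construction, $|z_N-z_{2N}|\le CN^{13m}$ always. Hence $|z_{N_0}-z_N|\le CN^{13m}$, and

$$\mathbb P\big(|z_{N_0}-S(0)|>CN^{13m}\big)\le Ce^{-cN}$$

for dyadic $N\in[N_0,N_1]$. This also holds for $N>N_1$, because $|z_{N_0}|\le CN_1^{13m}$ and $S(0)$ has standard deviation at most $CN_1^\nu$. Every moment of $z_{N_0}-S(0)$ is therefore bounded uniformly in $\ell$. ∎

**Corollary 6.** *There is a constant $C_*$, depending only on $m$, such that $s$ is trackable in each of the following cases:*

*(a) $s>D$;*

*(b) $\ell F_\ell(s)>C_*$ for a single $\ell\ge1$.*

*Proof.* (a) Fix $s_1\in(D,s)$. Given $V$, the statistic $T^{-1/2}(Y(T)-Y(0))$ is circular Gaussian with variance

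$$1+\frac{s}{2T}\int_0^T\!\!\int_0^Te^{-|t-u|}\cos(\phi(t)-\phi(u))\,dt\,du .$$

For a fixed large $T$, this exceeds $1+s_1$ whenever $V$ is uniformly small on $[0,T]$. That event has positive probability under $P^0$. Let $E$ be the event that the squared modulus of the statistic exceeds $x$. Then $Q(E)=e^{-x}$ and $P^0(E)\ge ce^{-x/(1+s_1)}$. Since $s_1>D$, condition (13) holds as $x\to\infty$.

(b) Fix that $\ell$, write $F=F_\ell(s)$, and take $E=\{\Lambda_T>e^{FT/2}\}$. Then $Q(E)\le e^{-FT/2}$, while the stationary probability of $E$ tends to one as $T\to\infty$. The density of $P^\theta$ relative to the stationary law is bounded uniformly in $T$, so $P^\theta(E)\to1$.

The dynamics of $S$ for $\theta$ and for $0$ differ by the drift $\sum_{j<m}\binom mj\theta^{m-j}V^{(j)}$. By scaling, its stationary variance is $2c_m\kappa^2/\ell$, where $c_m$ depends only on $m$. Girsanov's theorem and data processing give

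$$P^\theta(E)\log\frac1{P^0(E)}-\log2\le\mathrm{KL}(P^\theta\,\|\,P^0)\le(c_m+o(1))\,T/\ell .$$

Thus $P^0(E)>e^{-2c_mT/\ell}$ for large $T$. Condition (13) follows if $\ell F>C_*:=4c_m(D+1)$. ∎

These criteria give the upper bounds in Theorem 2. By (a), $s_c\le D$.

Next, the covariance function $k$ of $X/\sqrt s$ satisfies

$$\tfrac12e^{-|t|-\sigma^2t^2/2}\le k(t)\le\tfrac12e^{-|t|},$$

so its spectrum obeys $0\le\hat k\le1$. Comparison with the linear Wiener smoother, followed by Parseval's identity, yields

$$\Omega(u)\ge\frac1{2\pi}\int\frac{u\hat k^2}{1+u\hat k}\ge\frac u{1+u}\int k^2,
\qquad\text{hence}\qquad
F_\ell(s)\ge\frac{c\,s^2}{(1+s)(1+\sigma)} .$$

If $m=1$, then $\sigma$ grows like $\ell^{1/2}$. So $\ell F_\ell(s)\to\infty$ for every $s>0$, and $s_c=0$ by (b). If $m\ge2$ and $\kappa\le1$, take $\ell=\kappa^{-1/\nu}$. Then $\sigma$ depends only on $m$, and (b) gives $s_c\le C\kappa^{1/(2\nu)}$. For $\kappa\ge1$ this bound follows from $s_c\le D$.

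### B. Mean-square lower bound

Below $s_c$, Corollary 6(b) bounds the relative entropy of the record per length scale. We now show that, after any further loss of SNR, the record says asymptotically nothing about $V(0)/\sigma$.

Let $\mathcal T_r$, $0<r<1$, be the Gaussian noise operator, which multiplies the $j$-th Wiener chaos by $r^j$. If a record $Y$ has density $w$, and $\tilde B$ is fresh noise, then $rY+\sqrt{1-r^2}\,\tilde B$ has density $\mathcal T_rw$. Define

$$\delta_k(u)=\sup\big\{\mathbb E_Q[uP]:\ \deg P\le k,\ \mathbb E_QP=0,\ \mathbb E_QP^2\le1\big\}.$$

Hypercontractivity [20] states that $\|P\|_{L^t}\le(t-1)^{k/2}\|P\|_{L^2}$ for $t\ge2$ and Gaussian polynomials of degree at most $k$. For a probability density $w$ and $P$ as above, it gives

$$\mathbb E_Q[wP^2]\le1+3^k\delta_{2k}(w). \tag{15}$$

**Lemma 7.** *Let $w$ be a probability density with respect to $Q$, let $0\le u\le w$, and let $M>1$. Put $\eta=(1+\mathbb E_Q[w\log w])/\log M$. Then, for every $k$,*

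$$\|\mathcal T_ru-\mathbb E_Qu\|_{L^1}\le2\eta+\delta_k(u)+\sqrt{\eta\,\big(1+3^k\delta_{2k}(w)\big)}+r^k\sqrt M .$$

*Proof.* Write $u=u_1+u_2$ with $u_2=u\,1_{\{w>M\}}$. Then $\mathbb E_Qu_2\le\eta$, so $u_2$ contributes at most $2\eta$. By Cauchy–Schwarz and (15),

$$\delta_k(u_1)\le\delta_k(u)+\sqrt{\eta\,\big(1+3^k\delta_{2k}(w)\big)}.$$

This bounds the $L^2$ norm of the part of $u_1$ in the chaoses $1,\dots,k$. The higher chaoses of $\mathcal T_ru_1$ have norm at most $r^k\|u_1\|_{L^2}\le r^k\sqrt M$. ∎

**Proposition 8.** *Let $m\ge2$ and $\limsup_{\ell\to\infty}\ell F_\ell(s_2)<\infty$. Then $e_{\rm s}(\ell)/\sigma^2\to1$ at every SNR $s_0<s_2$. In particular, $s_c\ge s_2$.*

*Proof.* Fix $s_1\in(s_0,s_2)$ and work at SNR $s_1$. Fix $A\ge1$, let $I=[-A\ell,A\ell]$, and let $Z$ be the record outside $I$. Constants may depend on $A$.

**Step 1: conditional entropy.** For an interval $J\subset I$, let $w_J$ be the density of the record on $J$ given $Z$. By (9) and monotonicity, $\Omega(s_1)\le F_\ell(s_2)/(s_2-s_1)\le C/\ell$. Apply (8) conditionally on $Z$. By Jensen's inequality, the conditional mean that appears there has no more power than the one based on the entire record. Thus

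$$\mathbb E\,\mathbb E_Q[w_J\log w_J]\le|J|\,s_1\Omega(s_1)\le C|J|/\ell. \tag{16}$$

**Step 2: the low-degree terms vanish.** Let $(X,V)$ and $(\tilde X,\tilde V)$ be conditionally independent copies of the signal given $Z$. Put $O_J=2\operatorname{Re}\int_J\bar X\tilde X\,dt$. For a function $g$ of the signal with values in $[0,1]$, let $u_J$ be defined like $w_J$, but with the weight $g$ inside the conditional average. The Hermite expansion of the Gaussian likelihood [15] gives

$$\delta_k(u_J)^2=\sum_{j=1}^k\frac1{j!}\,\mathbb E\big[g\tilde g\,O_J^{\,j}\mid Z\big], \tag{17}$$

where each term is a squared norm. We claim that

$$\mathbb E\,O_I^{2k}\to0\quad\text{as }\ell\to\infty,\ \text{for every }k\ge1. \tag{18}$$

Fix an integer $R$. Split $I$ into two end strips of length $R$ and the intervals $[-A\ell+R,0]$ and $[0,A\ell-R]$.

On a strip $J$, all moments of $O_J$ are bounded uniformly in $\ell$. By (16) and Pinsker's inequality, $\mathbb E\|w_J-1\|_{L^1}\to0$. Cauchy–Schwarz and (15) give

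$$\delta_2(w_J)^2\le\|w_J-1\|_{L^1}\big(2+9\,\delta_4(w_J)\big).$$

By (17) with $g=1$, it follows that $\mathbb EO_J^2\to0$. Hence all moments of $O_J$ tend to zero.

Now let $J=[-A\ell+R,0]$, and normalise $\phi(-A\ell)=0$. Let $\mathcal G$ be generated by $a$, $\phi$ and the measurement noise outside $I$, so that $Z$ is $\mathcal G$-measurable. Up to a constant, $\mathbb EO_J^{2k}$ is the mean squared norm of the conditional expectation of the real tensor $X^{\otimes2k}$. It can therefore only increase if the copies are drawn given $\mathcal G$ instead of $Z$. We draw them in this way.

The pair $(a,\tilde a)$ is then jointly circular Gaussian, with stationary marginals and

$$\big|\mathbb E\,\bar a(t)\tilde a(t)\big|=\mathbb E\big|\mathbb E[a(t)\mid\mathcal G]\big|^2\le Ce^{-2\operatorname{dist}(t,\partial I)}.$$

It is independent of $\psi=\tilde\phi-\phi$. Use unit blocks, numbered from the left end of $I$, and put $\Theta_j=\|1_Je^{i\psi}\|_{*,j}^2\le1$. Given $\psi$, the overlap $O_J$ is a Gaussian polynomial of degree two. Hypercontractivity, Wick's formula and (10) give

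$$\mathbb E[O_J^{2k}\mid\psi]\le C_k\Big(e^{-4R}+\sum_{R<j\le\lceil A\ell\rceil}\Theta_j\Big)^k. \tag{19}$$

The process $(\psi,\psi',\dots,\psi^{(m)})$ is the process of Lemma 4, started at zero and conditioned to return to zero at the right end of $I$. On the first three quarters of $I$, its density relative to the unconditioned process is $p_{|I|/4}(x,0)/p_{|I|}(0,0)$. Here $p_t$ is the Gaussian transition density and $x$ is the state at the three-quarter point. By scaling, this ratio is bounded by a constant depending only on $A$ and $m$.

We may therefore average (19) under the unconditioned law, at the cost of a constant. Expand the $k$-th power, order the indices, and apply (11) from the last index to the first. Repeated indices are handled by $\Theta_j\le1$. Since $\nu>1$, the sum $\sum_{t\le\lceil A\ell\rceil}\omega(t)$ is bounded. The first index exceeds $R$, so

$$\mathbb EO_J^{2k}\le C_k\Big(e^{-4R}+\sum_{R<t\le\lceil A\ell\rceil}\omega(t)\Big)\le C_k\big(R^{1-\nu}+\ell^{1-\nu}\big).$$

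The signal is reversible in law, so the same bound holds on $[0,A\ell-R]$. The triangle inequality in $L^{2k}$ now gives (18), on letting $\ell\to\infty$ and then $R\to\infty$.

**Step 3: the window is uninformative.** Let $g$ be a fixed $[0,1]$-valued function of $V(0)/\sigma$. By (17) and (18), $\mathbb E\delta_k(u_I)$ and $\mathbb E\delta_k(w_I)$ tend to zero for each $k$.

Apply Lemma 7 with $r=\sqrt{s_0/s_1}$, average over $Z$, and use (16). Letting $\ell\to\infty$, then $k\to\infty$, and then $M\to\infty$ gives

$$\mathbb E\big\|\mathcal T_ru_I-\mathbb E[g\mid Z]\big\|_{L^1}\to0,\qquad\mathbb E\|\mathcal T_rw_I-1\|_{L^1}\to0 .$$

Let $Y^0$ be the record on $I$ degraded to SNR $s_0$. By Bayes' rule,

$$\mathbb E\big|\mathbb E[g\mid Z,Y^0]-\mathbb E[g\mid Z]\big|=\mathbb E\big\|\mathcal T_ru_I-\mathbb E[g\mid Z]\,\mathcal T_rw_I\big\|_{L^1}\to0 .$$

The variable $V(0)/\sigma$ is standard normal for every $\ell$, so it can be truncated uniformly in $L^2$. Consequently,

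$$\limsup_{\ell\to\infty}\big\|\mathbb E[V(0)/\sigma\mid Z,Y^0]\big\|_{L^2}\le\big\|\mathbb E[V(0)/\sigma\mid\mathcal G]\big\|_{L^2}. \tag{20}$$

By scaling, the right side does not depend on $\ell$. For $\ell=1$, the Markov property identifies it as the norm of the projection of $V(0)/\sigma$ onto the Gaussian vector

$$\Big(S(-A),\ S(A),\ A^{-1/2}\int_{-A}^AV\,dt\Big).$$

As $A\to\infty$, the covariance of this vector tends to a non-singular matrix, and its covariance with $V(0)$ tends to zero. So the right side of (20) tends to zero. The entire record at SNR $s_0$ can be simulated from $(Z,Y^0)$, which proves the proposition. ∎

*Proof of Theorem 1.* The first implication follows from the definition of $s_c$, and $s_c\le D$ was shown above. The second implication is empty for $m=1$. For $m\ge2$ and $s<s_c$, choose $s_2\in(s,s_c)$. It is not trackable, so Corollary 6(b) gives $\ell F_\ell(s_2)\le C_*$ for all $\ell$. Proposition 8 applies. ∎

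### C. Location of the threshold

It remains to prove the lower bound in (3) and the limit (4). Let $m\ge2$. By Proposition 8, it suffices in each case to show that $F_\ell(s)=O(1/\ell)$.

In this subsection, constants do not depend on $\kappa$. The signal $\tilde X=\tilde ae^{i\tilde\phi}$ is an independent copy of $X$, and $\psi=\tilde\phi-\phi$. We use the following geometric-series bound. If $G\ge0$ and $\sum_{t\ge1}G(t)e^{-t/\ell}\le\frac12$, then

$$\sum_{j\ge0}\ \sum_{0=k_0<k_1<\dots<k_j\le n}\ \prod_{i=1}^jG(k_i-k_{i-1})\le2e^{n/\ell}. \tag{21}$$

*Proof of the lower bound in (3).* Let $s\le\frac12$, $h=1$ and $\Theta_k=\|e^{i\psi}\|_{*,k}^2$. Jensen's inequality gives $\mathbb E\log\Lambda_n\le\log\mathbb E_Q\Lambda_n^2$. Averaging over $a$,

$$\mathbb E_Q\Lambda_n^2=\mathbb E\,e^{2\operatorname{Re}\langle X,\tilde X\rangle}=\mathbb E\exp\big\|K^{1/2}(\tilde ae^{i\psi})\big\|^2 .$$

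Given $\psi$, the vector in the norm is Gaussian. Its covariance has norm at most $s^2$ and, by (10), trace at most $s^2\sum_k\Theta_k$. By (5),

$$\mathbb E_Q\Lambda_n^2\le\mathbb E\prod_{k\le n}(1+4s^2\Theta_k).$$

Expanding the product and using (11) bounds this by the sum in (21) with $G=Cs^2\omega$. For large $\ell$,

$$\sum_{t\ge1}\omega(t)e^{-t/\ell}\le C\max\{1,\kappa^{-1/\nu}\}.$$

Hence $F_\ell(s)\le1/\ell$ for large $\ell$ whenever $s\le c\min\{1,\kappa^{1/(2\nu)}\}$. ∎

This argument cannot reach $D$, because the second moment on long intervals is infinite when $s>1$. We must treat weak and strong correlations between the two chirps separately. They recur with the different exponents $\nu$ and $D$ of Lemma 4.

*Proof of (4).* Fix $s<D$ and let $\kappa\ge1$. Since $D\ge2$, we can choose $\gamma\in(1/D,1)$ with $\gamma s<1$. Then choose $h,\alpha\in(0,1)$ and $\mu>1$ such that

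$$\gamma\mu s(1+h\sqrt s)^2<1,\qquad\gamma(1-\alpha)D>1. \tag{22}$$

**Step 1: reduction to a sum over blocks.** Work on $[0,nh]$. Let $\Pi$ be the projection onto functions that are constant on each $I_k$. The demodulated noise $dB^\circ=e^{-i\phi}dB$ is white and independent of the signal. Put

$$z=a+\Pi\dot B^\circ,\qquad U=\tilde ae^{i\psi}.$$

Then

$$\Lambda_{nh}=\mathbb E_{\tilde a,\tilde\phi}\exp\big(2\operatorname{Re}\langle U,a\rangle+2\operatorname{Re}\langle U,dB^\circ\rangle-\|U\|^2\big).$$

By Jensen's inequality, we may average over $\phi$ and $(1-\Pi)\dot B^\circ$ inside the logarithm:

$$\mathbb E\log\Lambda_{nh}\le\mathbb E_z\log\mathbb E_{\tilde a,\psi}\exp\big(2\operatorname{Re}\langle U,z\rangle-\|\Pi U\|^2\big).$$

The Gaussian integral over $\tilde a$ is a determinant factor, at most one, times the exponential of a maximum. The quantity maximised is the exponent minus the squared Cameron–Martin norm. Maximising separately on each block gives

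$$\mathbb E\log\Lambda_{nh}\le\mathbb E_z\log\mathbb E_\psi\exp\sum_{k\le n}\chi_k, \tag{23}$$

where, with norms on $I_k$,

$$\chi_k=\sup_\beta\Big\{2\operatorname{Re}\langle\beta e^{i\psi},z\rangle-\|\Pi(\beta e^{i\psi})\|^2-\frac{\|\beta\|^2+\|\beta'\|^2}{s}\Big\}\ge0 .$$

Dropping either the term with $\Pi$ or the term with $\beta'$ gives the two bounds

$$\chi_k\le s\|ze^{-i\psi}\|_{*,k}^2,\qquad\chi_k\le H_k:=\int_{I_k}|\zeta|^2dt,\qquad\zeta=\sqrt{\tfrac s{1+s}}\,\Pi z+\sqrt s\,(1-\Pi)a. \tag{24}$$

**Step 2: moments of the weights.** The covariance of $\Pi z$ has norm at most $1+s$. That of $(1-\Pi)a$ has norm at most $sh^2$, by Poincaré's inequality and the Cameron–Martin bound. So the covariance of $\zeta$ has norm at most $s(1+h\sqrt s)^2$.

Let $N_k=1+\|z\|_{1/3}$, with the norm taken on the interior of $I_k$. The OU equation gives $N_k\le(1+|a((k-1)h)|)M_k$, where the $M_k$ are independent, identically distributed, and have all moments. Every power of $1+|a|$ is bounded by $Ce^{c|a|^2}$, with $c$ as small as we like. Hölder's inequality, (5) and the first condition in (22) therefore give, for every finite set $\mathcal K$,

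$$\mathbb E\prod_{k\in\mathcal K}N_k^{8m^2}e^{\gamma\mu H_k}\le C^{|\mathcal K|}. \tag{25}$$

**Step 3: weak and strong correlations.** Let $\mu'$ be the exponent conjugate to $\mu$. Split the sum in (23) according to whether $\chi_k\le1$. Hölder's inequality gives

$$\mathbb E_\psi e^{\sum_k\chi_k}\le\mathcal Z_1^{1/\mu'}\mathcal Z_2^{1/\mu},$$

where

$$\mathcal Z_1=\mathbb E_\psi\prod_{k\le n}\big(1+e^{\mu'}\chi_k\big),\qquad\mathcal Z_2=\mathbb E_\psi\prod_{k\le n}\big(1+e^{\mu H_k}1_{\{\chi_k>1\}}\big).$$

Expand $\mathcal Z_1$ and use (24), (11) and (25). This bounds $\mathbb E\mathcal Z_1$ by the sum in (21) with

$$G_1(t)=C\varepsilon_\kappa\,(t\wedge\ell)^{-\nu}.$$

For $\mathcal Z_2$, fix $z$. Markov's inequality and (11) give $\mathbb P(\chi_k>1\mid\mathcal F_j)\le C\varepsilon_\kappa N_k^2$. A geometric mean of this bound and (12) is

$$\mathbb P(\chi_k>1\mid\mathcal F_j)\le C\varepsilon_\kappa^\alpha N_k^{8m^2}\big((k-j)\wedge\ell\big)^{-(1-\alpha)D}.$$

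Expand $\mathcal Z_2$, apply this estimate, and use $(\sum x_i)^\gamma\le\sum x_i^\gamma$ and (25). This bounds $\mathbb E\mathcal Z_2^\gamma$ by the sum in (21) with

$$G_2(t)=C\varepsilon_\kappa^{\alpha\gamma}\,(t\wedge\ell)^{-\gamma(1-\alpha)D}.$$

Both decay exponents exceed one. For any exponent $x>1$, the sum $\sum_t(t\wedge\ell)^{-x}e^{-t/\ell}$ is bounded uniformly in $\ell\ge1$. Since $\varepsilon_\kappa\to0$, the bound (21) applies to both kernels once $\kappa$ is large.

Jensen's inequality and (23) now give $\mathbb E\log\Lambda_{nh}\le C(1+n/\ell)$, so $F_\ell(s)\le C/\ell$. By Proposition 8, $s_c\ge s$ for all large $\kappa$. As $s<D$ was arbitrary and $s_c\le D$, this proves (4) and completes Theorem 2. ∎

### D. Cramér–Rao lower bound

The posterior CRLB [21] cannot reveal this threshold. Discretise (2) with step $\Delta$ by holding $V$ fixed within each step of the oscillator, as in [1]. The only terms of the joint log-density that couple $X$ and $V$ are

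$$\frac{4\operatorname{Re}\big(\bar X_{k+1}\,e^{(-1+iV_k)\Delta}X_k\big)}{s\,(1-e^{-2\Delta})}.$$

Their mixed second derivatives in $V$ and $X$ are linear in $X$, and have mean zero by the symmetry $X\mapsto-X$. The information matrix is therefore block diagonal. Each such term adds $2\Delta^2/(e^{2\Delta}-1)$ to the diagonal entry for $V_k$, and the measurements add nothing to the IF block.

Hence the CRLB for the IF does not depend on $s$ at all. This is consistent with the weak dependence on $b$ found numerically in [1].

## IV. Conclusions

For the stationary baseband chirp model with a half-integer Matérn prior, optimal tracking over a growing bandwidth has a sharp threshold. It is positive exactly when $\nu\ge3/2$, and it then tends to $(2\nu+1)^2/8$ in slow fading.

The impossibility result also covers any measurement computed from the record, such as integrated samples of one real channel. The tracking result uses the full complex record, and its error bound may be very large near $s_c$. It concerns the optimal filter and gives no guarantee for Gaussian approximations. We have not determined the behaviour at $s=s_c$, or the exact value of $s_c$ at finite $\kappa$ when $\nu\ge3/2$.

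## Appendix

*Proof of Lemma 3.* First take $g=1$ and $m\ge2$. The function $v_x/|x|$ has bounded $C^m$ norm. Since $\Phi_t$ is invertible, at each time one of its derivatives of order $j<m$ has modulus at least $c$. So $[0,h]$ splits into boundedly many intervals, on each of which one fixed derivative has modulus at least $c/2$. The assumption on $\rho$ then gives $|\psi^{(j+1)}|\ge c|x|/4$ there.

If $j\ge1$, van der Corput's lemma [22, Ch. VIII] bounds the integral over any subinterval by $C|x|^{-1/(j+1)}$. If $j=0$, integration by parts with $|\psi''|\le C|x|$ gives $C/|x|$.

For $m=1$ we have $v_x=xe^{-\theta t}$. Integration by parts, with $e^{i\int\rho}$ as the amplitude, gives $C(1+\|\rho\|_\infty)/|x|$. In all cases, the integral is at most $C|x|^{-1/(2m)}$.

For general $g$, divide $J$ into $n$ equal pieces and replace $g$ by a constant on each. The integral is at most $C\|g\|_{1/3}\,(n^{-1/3}+n|x|^{-1/(2m)})$. Take $n=\lceil|x|^{3/(8m)}\rceil$. ∎

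*Proof of Lemma 4.* Let $\Psi(t)=\int_{(k-1)h}^tge^{i\psi}$. Integration by parts and the one-dimensional Sobolev inequality give

$$\|ge^{i\psi}\|_{*,k}^2\le C\Big(|\Psi(kh)|^2+\int_{I_k}|\Psi|^2dt\Big). \tag{26}$$

For $u<t$ in $I_k$, the representation (6) yields

$$\operatorname{Var}\big(\psi(t)-\psi(u)\mid\mathcal F_j\big)\ge c\kappa^2(t-u)^2\Big[\big((u-jh)\wedge\ell\big)^{2\nu}+(t-u)^{2\nu}\Big].$$

The first term comes from the driving noise in $[\max\{jh,u-\ell\},u]$, and the second from that in $[u,t]$. On these intervals the exponential factor in (6) is at least $e^{-2}$.

Since $\psi$ is conditionally Gaussian, at every point of $I_k$ we have

$$\mathbb E\big[|\Psi|^2\mid\mathcal F_j\big]\le\|g\|_\infty^2\iint_{I_k^2}\exp\Big(-\tfrac12\operatorname{Var}\big(\psi(t)-\psi(u)\mid\mathcal F_j\big)\Big)\,dt\,du .$$

The double integral is at most $1$ and at most $C\kappa^{-1/(\nu+1)}$. If $k-j\ge2$, it is also at most $C\kappa^{-1}((k-j)\wedge\ell)^{-\nu}$. This proves (11).

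The bound (12) is trivial for $k-j=1$. Otherwise write $\psi'=v_x+\rho$ on $I_k$, where $x$ is the state at its left end. By (26) and Lemma 3, the event in (12) forces

$$|x|\le C\big(1+\|\rho\|_{C^{m-1}}+\|g\|_{1/3}^{8m}\big).$$

The innovation $\rho$ is independent of $x$ and $\mathcal F_j$, and $\mathbb E\|\rho\|_{C^{m-1}}^m\le C\kappa^m$. For $\kappa\ge1$, the expected volume of this ball is thus at most $C\kappa^m(1+\|g\|_{1/3})^{8m^2}$. Multiplying by the density bound (7) proves (12). ∎
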